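# EXACT LIMITS OF ESTIMATION WITHOUT SMOOTHNESS: THE ROBINS–RITOV THEOREM AND THE CODA CONJECTURES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robins and Ritov proved that, in continuously stratified sampling, an estimator of the mean that ignores the selection probabilities is not uniformly consistent and cannot converge everywhere at better than a logarithmic rate. They conjectured that their CODA variance bound governs such problems in general. We study dominated models in which the law of the response depends on an unrestricted function of a continuous covariate and the target is a bounded average. If the remaining parameters, apart from the covariate density, form a totally bounded set, we find the exact limit of the minimax risk. If there are no such parameters, we show that every rate attainable pointwise is attainable uniformly, and we identify the best rate. In the sampling model with selection probabilities at least $\sigma$, the limiting risk is $(1-\sigma)/\{2(1+\sigma)\}$, and no estimator attains any prescribed rate outside a meagre set of laws. The same risk persists for real-analytic functions with fixed derivative bounds when the covariate dimension is of larger order than $\log n$. It vanishes when the dimension is of smaller order. Under a differentiability condition, we prove the conjectured description of the influence functions of uniformly $n^{1/2}$-consistent estimators. We disprove the conjecture that an infinite CODA bound always rules out uniform consistency.

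## 1. INTRODUCTION

How much is lost by an analyst who must adjust for a covariate but cannot smooth in it? Robins and Ritov [1], henceforth RR, posed this question in what we shall call the *sampling model*. One observes $n$ independent copies of $(X,R,RY)$. Here $X$ is uniform on $[0,1]^k$, and $R$ and $Y$ are binary and independent given $X$. The functions $p(x)=E(Y\mid X=x)$ and $\pi(x)=E(R\mid X=x)$ are arbitrary, except that $\pi\ge\sigma$ for a fixed $\sigma\in(0,1)$. The target is $\psi=\int p$.

When $\pi$ is known, inverse weighting estimates $\psi$ at rate $n^{-1/2}$. An estimator that obeys the strict likelihood principle cannot use $\pi$, so it must be judged in the model with $\pi$ unknown. The main theorem of RR (their Theorem 3) says that no estimator in that model is uniformly consistent. It also says that none converges at every law faster than $1/\{\log n(\log\log n)^2\}$. RR went on to propose a curse of dimensionality appropriate (CODA) variance bound for general models. Its meaning was left as a list of conjectures in their Section 7.3.

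We strengthen their theorem in three ways.

First, we replace it by exact criteria for a general class of models, defined in Section 2. Section 3 gives the limit of the minimax risk when the parameters regarded as smooth form a totally bounded set. Section 4 treats pointwise rates. When there are no smooth parameters, a rate attained on any non-meagre set of laws can be attained uniformly. In that case the rate $n^{-1/2}$ is attainable exactly when an unbiased estimator of bounded variance can be formed from one observation. For the sampling model we obtain the sharp constant and exclude every rate, however slow.

Second, we show in Section 5 that rough functions are not needed. In the sampling model the full loss already occurs for real-analytic $p$ and $\pi$ once $k/\log n\to\infty$, and this order of dimension is sharp. For $K$ equally likely strata, the limiting risk is a step function of $\log K/\log n$ whose values we compute.

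Third, we settle conjectures (i) and (ii) of RR within our class of models in Section 6. Conjecture (ii) describes the possible influence functions. Under a differentiability condition it is true for uniformly $n^{1/2}$-consistent estimators. For estimators that are only pointwise $n^{1/2}$-consistent, it is true on a dense open set of laws but can fail elsewhere. Conjecture (i), that an infinite bound excludes uniform consistency, is false. We also prove the conclusions that RR drew from these conjectures for censored median regression and for surrogate outcomes with finitely many values.

Later work on this problem has mainly derived rates under further structure: Hölder smoothness in fixed dimension [2], rough designs [3], or given pilot estimators [4]. For a discrete covariate with unknown stratum probabilities, a treatment effect is uniformly estimable exactly when $K=o(n\log n)$ [5, 6]. Ritov *et al.* [7] revisit the sampling model from the Bayesian side. To our knowledge, the exact constants, the dimension threshold and the resolution of the conjectures are new.

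Several of our tools are old. Random assignment of nuisance values to small cells comes from [1, 8], and related arguments appear in [9]. Replacing many nuisance values by a mixture is familiar from incidental parameter problems [10, 11]. We use the tests and estimators of Le Cam and Birgé [12, 13]. That a modulus of continuity gives the minimax rate in a *convex* model is due to Donoho and Liu [14]; see also Polyanskiy and Wu [15]. Arbitrarily slow rates are classical in density estimation [16]. Other sources are named where they are used. Proofs are in the Appendix.

## 2. MODELS WITH AN UNRESTRICTED NUISANCE FUNCTION

We observe $n$ independent copies of $O=(X,Z)$, where $X\in[0,1]^k$ and $Z$ lies in a Polish space. The parameter $\theta=(s,f,h)$ has three components.

* The component $s$ lies in a complete separable metric space $S$. It collects regression coefficients and any functions that are regarded as smooth.
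* The density $f$ of $X$ lies in a closed convex set $\mathcal F\subset L_1$ of densities bounded below by $c_0>0$. The set may be a single point.
* The component $h$ is an arbitrary measurable map from $[0,1]^k$ to a complete separable metric space $U$.

The law of $O$ and the target are

$$P_\theta(dx,dz)=f(x)\,dx\;Q_s(dz\mid x,h(x)),\qquad \psi(\theta)=\int\phi_s(x,h(x))f(x)\,dx. \tag{1}$$

We assume that $\phi$ is measurable with $|\phi|\le1$, and that the $Q_s$ have jointly measurable densities with respect to one $\sigma$-finite measure. For each $x$, both $\phi_s(x,u)$ and $Q_s(\cdot\mid x,u)$ are assumed continuous in $(s,u)$, the latter in total variation. The metric

$$d(\theta,\theta')=d_S(s,s')+\|f-f'\|_1+\int\min\{1,d_U(h(x),h'(x))\}\,dx$$

is then complete, and $P_\theta$ and $\psi(\theta)$ are continuous in it. A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem its complement is dense.

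*Example.* In the sampling model $S$ and $\mathcal F$ are single points, $h=(\pi,p)$, $U=[\sigma,1]\times[0,1]$ and $\phi(\pi,p)=p$. RR require $0<p<1$. Those laws contain a dense $G_\delta$ set, so the restriction changes none of our results. In a regression model, $\phi_s$ is a coordinate of $s$.

*Definition.* A *mixture* is a pair

$$(\bar P,\bar\psi)=\sum_{j=0}^Jw_j\,(P_{\theta_j},\psi(\theta_j)),$$

where the $w_j$ are probability weights and the $\theta_j=(s,f_j,h_j)$ share the same $s$. It is *$\tau$-close to $\theta$* if $w_0\ge1-\tau$ and $d(\theta_0,\theta)\le\tau$.

A mixture need not belong to the model. Nevertheless, every estimator has to cope with it.

**Lemma 1.** Given a mixture, let $\mathcal N$ be the set of $\theta=(s,\sum_jw_jf_j,h)$ such that $h(x)\in\{h_0(x),\dots,h_J(x)\}$ for all $x$ and $d(\theta,\theta_0)\le(3+1/c_0)(1-w_0)$. For every $n$, every estimator $\hat\psi$, and every non-decreasing left-continuous loss $\ell\ge0$,

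$$E_{\bar P}\,\ell(|\hat\psi-\bar\psi|)\le\sup_{\theta\in\mathcal N}E_\theta\,\ell(|\hat\psi-\psi(\theta)|).$$

## 3. UNIFORM CONSISTENCY

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and define

$$R_n=\inf_{\hat\psi}\sup_\theta E_\theta|\hat\psi-\psi(\theta)|,\qquad \omega(\varepsilon)=\sup\{|\bar\psi-\bar\psi'|:H(\bar P,\bar P')\le\varepsilon\}.$$

The last supremum is over pairs of mixtures, which may have different values of $s$.

Let $N(\varepsilon)$ be the least number of points $s_1,s_2,\dots$ with the following property. For each $s$ there is an $s_j$ such that replacing $s$ by $s_j$ moves $P_\theta$ by at most $\varepsilon$ in $H$, and $\psi(\theta)$ by at most $\varepsilon$, whatever $f$ and $h$ may be.

**Theorem 1.** For all $n$ and $0<\varepsilon\le1$,

$$\tfrac12\omega(\varepsilon)(1-n^{1/2}\varepsilon)\le R_n\le\tfrac12\omega(3\varepsilon)+3\varepsilon+4N(\varepsilon)\varepsilon^{-1}e^{-n\varepsilon^2/2}. \tag{2}$$

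If $N(\varepsilon)<\infty$ for every $\varepsilon$, then $R_n\to\omega(0+)/2$. A uniformly consistent estimator then exists if and only if $\omega(0+)=0$.

*Remark.* If $s$ is finite dimensional and $N(\varepsilon)$ grows polynomially in $1/\varepsilon$, then $R_n$ is at least $\omega(\tfrac12n^{-1/2})/4$ and at most $\omega(\varepsilon_n)/2+\varepsilon_n$, with $\varepsilon_n=C(\log n/n)^{1/2}$. It is essential to compute $\omega$ over mixtures. On the sampling model itself, $\psi$ is a Lipschitz function of the law.

## 4. POINTWISE RATES

Let $r_n>0$. We say that $\hat\psi$ *has rate $r_n$ at $\theta$* if $\hat\psi_n-\psi(\theta)=O_{P_\theta}(r_n)$. Let $\omega_{\theta,\tau}$ be the modulus $\omega$ restricted to mixtures that are $\tau$-close to $\theta$.

**Theorem 2.** (i) For each estimator and each sequence $r_n$, the following holds for all $\theta$ outside a meagre set. If the estimator has rate $r_n$ at $\theta$, then $\omega_{\theta,\tau}(\tfrac14n^{-1/2})=O(r_n)$ for some $\tau>0$.

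(ii) Let $S$ be a single point. Then $\omega(n^{-1/2})/16\le R_n\le C\omega(n^{-1/2})$ for a universal constant $C$, and the following are equivalent:

* (a) some estimator has rate $r_n$ on a non-meagre set;
* (b) some estimator has rate $r_n$ at every $\theta$;
* (c) $R_n=O(r_n)$;
* (d) $\omega(n^{-1/2})=O(r_n)$.

(iii) Let $S$ be a single point and $r_n=n^{-1/2}$. Then (a)–(d) hold if and only if there is a function $g(O)$ with $E_\theta g=\psi(\theta)$ for all $\theta$ and $\sup_\theta E_\theta g^2<\infty$.

*Remark.* When $S$ is a point, the two parts of the RR theorem thus reflect a single fact. Either there is a uniformly consistent estimator, or every estimator misses every prescribed rate $r_n\to0$ at all but a meagre set of laws.

**Corollary 1.** In the sampling model, for every $k\ge1$:

(i) for every $n$,

$$\frac{1-\sigma}{2(1+\sigma)}\le R_n\le\frac{1-\sigma}{2(1+\sigma)}+n^{-1/2};$$

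(ii) for every estimator and every $r_n\to0$, the pairs $(\pi,p)$ at which the estimator has rate $r_n$ form a meagre set. This holds in the metric $d$. It also holds in the supremum norm, both among measurable pairs and among continuous pairs.

*Remark.* For $\sigma=0.05$ the constant in (i) is $0.452$, while guessing $\psi=1/2$ without any data has maximal error $0.5$. Part (ii) cannot be strengthened to pointwise inconsistency, because a universally consistent regression estimator [17] gives a consistent estimator of $\psi$ for every measurable $p$.

## 5. HOW MANY STRATA, AND HOW MANY COVARIATES?

RR argue that an asymptotic theory without smoothness is the right guide when the covariate has many levels or many components. We now make both claims quantitative.

### 5.1. Finitely many strata

In this subsection $S$ is a point, $X$ is known to be uniform, and $Q_u$ and $\phi(u)$ do not otherwise depend on $x$. Divide the cube into $K=K_n$ known strata of equal volume. Let $R_{n,K}$ be the minimax risk when $h$ is constant on each stratum. For $m\ge1$ put

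$$e_m=\inf_g\sup_{u\in U}\Big|\int g\,dQ_u^m-\phi(u)\Big|,$$

where $g$ ranges over bounded measurable functions of $m$ responses.

**Theorem 3.** (i) If $n^{m+1}/K^m\to0$, then $\liminf R_{n,K}\ge e_m$. If $K^{m-1}/n^m\to0$, then $\limsup R_{n,K}\le e_m$. With $h$ unrestricted, $R_n\to e_1$.

(ii) In the sampling model, with $T_m$ the Chebyshev polynomial of degree $m$,

$$e_m=\frac1{2\,T_m\{(1+\sigma)/(1-\sigma)\}}. \tag{3}$$

Hence $R_{n,K}\to0$ if and only if $\limsup\log K/\log n\le1$.

*Remark.* If $K=n^{1+\delta}$ with $\delta>0$ and $1/\delta$ not an integer, the limiting risk is $e_m$ with $m=\lceil1/\delta\rceil$. For $\sigma=0.05$ the first three steps are $0.452$, $0.346$ and $0.240$. Knowing that the strata are equally likely therefore permits consistency well beyond the threshold $n\log n$ of [5, 6]. The duality between approximation and moment matching that we use is standard [18], and Chebyshev polynomials enter a related evaluation problem in [19].

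### 5.2. Smooth functions of many covariates

Fix $\lambda>0$, which may be arbitrarily small. Let $R^{\rm an}_{n,k}$ be the minimax risk in the sampling model when $p$ and $\pi$ are known to be infinitely differentiable with

$$\|\partial^\alpha p\|_\infty,\ \|\partial^\alpha\pi\|_\infty\le|\alpha|!\,\lambda^{|\alpha|}\quad\text{for every multi-index }\alpha\ne0. \tag{4}$$

Such functions are real-analytic.

**Theorem 4.** Let $k=k_n$.

(i) If $k/\log n\to\infty$, then $R^{\rm an}_{n,k}\to(1-\sigma)/\{2(1+\sigma)\}$. Moreover, there is a constant $C(\sigma,\lambda)$ such that $\liminf R^{\rm an}_{n,k}>0$ whenever $k\ge C(\sigma,\lambda)\log n$.

(ii) If $k/\log n\to0$, then $R^{\rm an}_{n,k}\to0$. This remains true if (4) is imposed only on the first derivatives of $\pi$.

*Remark.* Beyond logarithmic dimension, analyticity does not reduce the limiting risk at all. That bounded derivatives need not remove the curse of dimensionality is known for uniform approximation [20]. Our proof uses an analytic partition of unity that is nearly $0$–$1$ valued, modelled on the low-temperature phase of the random energy model [21].

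## 6. THE CODA CONJECTURES

### 6.1. The bound and its meaning

We assume in this subsection that the model is differentiable in $s$ at each $\theta_0=(s_0,f_0,h_0)$, in the following sense. There is a linear space of directions $v$, and for each direction a path $s_t\to s_0$ as $t\downarrow0$, such that:

* $P_{(s_t,f_0,h_0)}$ is differentiable in quadratic mean with score $g_v$;
* $\psi(s_t,f_0,h_0)$ has derivative $\gamma_v$, and both $g_v$ and $\gamma_v$ are linear in $v$;
* $H(P_{(s_t,f,h)},P_{(s_0,f,h)})=O(t)$ for each $(f,h)$.

Nothing is being assumed when $S$ is a point.

*Definition.* Put $P_0=P_{\theta_0}$. A mean-zero function $D\in L_2(P_0)$ is a *CODA influence function* at $\theta_0$ if

$$E_0(Dg_v)=\gamma_v\quad\text{for all }v, \tag{5}$$

$$E_{(s_0,f,h)}D=\psi(s_0,f,h)-\psi(\theta_0) \tag{6}$$

for all $(f,h)$ whose law has finite chi-squared divergence from $P_0$. The *CODA bound* $B(\theta_0)$ is the least value of $E_0D^2$. It is infinite if no such $D$ exists.

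This is our formal version of step 3 of the CODA algorithm. Ordinary theory requires (6) only to first order. RR require the estimating function $D+\psi(\theta_0)-\psi$ to stay exactly unbiased when $h$ is misspecified. The divergence condition ensures that the mean in (6) is defined.

**Theorem 5.** (i) Suppose an estimator is uniformly $n^{1/2}$-consistent on a neighbourhood of $\theta_0$ and asymptotically linear at $\theta_0$. Then its influence function is a CODA influence function.

(ii) Suppose an estimator has rate $n^{-1/2}$ at every $\theta$. Then there is a dense open set on which $B$ is finite and on which its influence function, wherever it has one, is a CODA influence function.

(iii) For every estimator and every neighbourhood $\mathcal O$ of $\theta_0$,

$$\liminf_n\sup_{\theta\in\mathcal O}nE_\theta\{\hat\psi-\psi(\theta)\}^2\ge B(\theta_0).$$

The set of $\theta$ at which $\limsup_n nE_\theta\{\hat\psi-\psi(\theta)\}^2<B(\theta)$ is meagre.

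(iv) Suppose $S$ is a point, $P_\theta\le CP_{\theta'}$ for all $\theta,\theta'$ and some constant $C$, and $B$ is finite at one law. Then there is an unbiased, uniformly $n^{1/2}$-consistent estimator with $nE_\theta\{\hat\psi-\psi(\theta)\}^2\to B(\theta)$ for every $\theta$.

*Remark.* Part (i) is conjecture (ii) in the form given in the introduction of RR. Part (iii) extends the variance bound to all estimators, regular or not. We prove attainment only under the conditions of (iv), and we do not address conjectures (iii)–(v) of RR in general.

Conjecture (i) does hold in the simplest setting.

**Corollary 2.** In the setting of Section 5.1, let $h$ be unrestricted and let $Z$ take finitely many values. If $B$ is infinite at some law, then no estimator is uniformly consistent, and no estimator has any prescribed rate $r_n\to0$ outside a meagre set.

*Proof.* The functions $u\mapsto\int g\,dQ_u$ form a finite dimensional space, so the infimum defining $e_1$ is attained. If $e_1=0$, a minimizer $g$ gives the CODA influence function $g-\psi(\theta)$ at every $\theta$. Hence $e_1>0$, and Theorems 2 and 3 apply.

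### 6.2. Examples

*Example 1: conjecture (i) is false.* Let $X$ be uniform and let $Z$ given $X$ be Poisson with mean $h(X)$, where $h$ is any measurable function into $[1,2]$. This nuisance class is as large and as rough as the class of selection probabilities. Take $\psi=\int1/h$. The ordinary information bound is $\int h^{-3}<\infty$.

Suppose that $D$ satisfies (6). Replace $h_0$ by a rational constant $u$ on an arbitrary Borel set. It follows that, for almost every $x$,

$$e^{-u}\sum_{z\ge0}D(x,z)u^z/z!-1/u$$

has the same value for all rational $u\in[1,2]$. By Cauchy–Schwarz the series is an entire function of $u$. This is impossible, because $1/u$ has a pole. Thus $B=\infty$ at every law.

However, $Z(Z-1)\cdots(Z-j+1)$ is unbiased for $\int h^j$ and has bounded variance, and $1/u$ is a uniform limit of polynomials on $[1,2]$. So $R_n\to0$. In this model the infinite bound excludes the rate $n^{-1/2}$, by Theorem 5(ii), but it does not exclude uniform consistency.

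*Example 2: surrogate outcomes.* Let $\operatorname{logit}p(x)=s'\tilde x$, where $\tilde x=(1,x)$ and $s$ lies in a bounded open set, given an equivalent complete metric. Let $\psi$ be a coordinate of $s$. A surrogate $V$ with finitely many values is always observed, and $R$ is independent of $(Y,V)$ given $X$. The value $h(x)$ consists of $\pi(x)\in[\sigma,1-\sigma]$ and the two laws of $V$ given $Y$ and $X=x$. Their probabilities are unrestricted apart from a small positive lower bound.

As in Example 1, (6) forces the conditional mean of $D$ given $X=x$ to be free of $h(x)$. Varying $\pi(x)$ shows that the conditional means given $R=0$ and given $R=1$ are equal and free of $h(x)$. Varying the laws of $V$ then shows that $D$ does not involve $V$. Hence

$$D=R\{Y-p(X)\}b(X)+c(X)$$

for some functions $b$ and $c$. Condition (5) becomes $E\{\pi p(1-p)b\,v'\tilde X\}=\gamma_v$. The variance is least when $c=0$ and $b$ is linear in $\tilde x$, which gives the influence function $D_{cc}$ of complete-case logistic regression. By Theorem 5(iii), no estimator improves on the complete-case variance outside a meagre set of laws.

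The exceptional set in Theorem 5(ii) cannot be removed. Fix $\theta_0$ and a value $v_0$ of $V$, and put

$$D=D_{cc}+\{R-\pi_0(X)\}\{1(V=v_0)-P_0(V=v_0\mid X)\}.$$

Throughout the model, the mean of the added term is of second order in the distance from $P_0$. So $D$ is an ordinary influence function at $\theta_0$, although it violates (6).

Now follow Hodges's device. Use $\psi(\theta_0)+n^{-1}\sum_iD(O_i)$ if the empirical distribution function is uniformly within $n^{-1/4}$ of that of $P_0$, and use the complete-case estimator otherwise. At each law, and under contiguous alternatives, the same branch is taken with probability tending to one. The estimator is therefore regular and asymptotically linear everywhere, and its influence function at $\theta_0$ is $D$.

*Example 3: censored median regression.* RR use conjecture (i) to argue that the coefficient $\psi$ in $\operatorname{median}(Y\mid X)=\psi X$ cannot be estimated well when censoring depends arbitrarily on $X$. We prove that no estimator is uniformly consistent, or has a rate $r_n\to0$ at every law. It suffices to treat a submodel.

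Let $X$ be uniform on $[0,1]$, $s=\psi\in[0,1/10]$, and $h=(a,\pi)\in[0,1/4]\times[1/4,3/4]$. Put $c=1/\{2(1-\psi x)\}$. Given $X=x$, let $Y$ be uniform on $(-3,-2)$, $(-1,0)$ and $(0,1)$ with probabilities $a$, $1-a-c$ and $c$. Its median is $\psi x$. Independently, let the censoring variable be uniform on $(1,2)$ with probability $\pi$, and uniform on $(-2,-1)$ otherwise. The observed conditional law is determined by

$$a,\qquad\pi c,\qquad\pi(1-a).$$

Take $\psi<1/10$ and $h_0=(a_0,\pi_0)$ bounded away from the boundary; such parameters are dense. Fix $0<\tau<1$. For $\psi'$ slightly larger than $\psi$, define

$$\pi'=\pi_0\frac{1-\psi'x}{1-\psi x},\qquad\delta^2=(1-a_0)(\pi_0-\pi')/\tau.$$

At coefficient $\psi$, mix $h_0$, $h_0+(\delta,\delta)$ and $h_0-(\delta,\delta)$ with weights $1-\tau$, $\tau/2$ and $\tau/2$. The three quantities become $a_0$, $\pi_0c$ and $\pi_0(1-a_0)-\tau\delta^2$. These are exactly their values at $(\psi',a_0,\pi')$. Hence $\omega_{\theta,\tau}(0)>0$ for every $\tau$ on a dense set of $\theta$, and therefore at every $\theta$. Theorems 1 and 2(i) give the two claims.

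## APPENDIX

We use three standard facts. The function $H^2$ is jointly convex. The total variation distance between $P^n$ and $P'^n$ is at most $n^{1/2}H(P,P')$. Finally, if two dominated convex sets of laws are at Hellinger distance at least $\varepsilon$, there is a test based on $n$ observations whose error probabilities are at most $e^{-n\varepsilon^2/2}$ throughout both sets (Le Cam [12], Chapter 16). Tests and estimators may be randomized.

### Proof of Lemma 1

We may assume $w_0<1$. Put $\bar f=\sum_jw_jf_j$, and partition the cube into finitely many cells of $\bar f$-probability at most $\delta$. Attach an independent uniform variable to each cell. Let $J(x)$ be the first $j$ for which $\sum_{i\le j}w_if_i(x)/\bar f(x)$ is at least the variable attached to the cell of $x$. Set $h^*(x)=h_{J(x)}(x)$ and $\theta^*=(s,\bar f,h^*)$.

If $X_1,\dots,X_n$ fall in distinct cells, their labels are independent. After averaging over the labels, the responses then have the conditional law prescribed by $\bar P^n$. Thus $EP_{\theta^*}^n$ is within $n^2\delta/2$ of $\bar P^n$ in total variation.

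By independence across cells, $\psi(\theta^*)$ has mean $\bar\psi$ and variance at most $\delta$. The volume of $\{J\ne0\}$ has mean at most $(1-w_0)/c_0$ and variance at most $\delta/c_0$. Also $\|\bar f-f_0\|_1\le2(1-w_0)$.

Given $\eta>0$, take $\delta$ small and condition on the event that $\theta^*\in\mathcal N$ and $|\psi(\theta^*)-\bar\psi|\le\eta$. The probability of this event tends to one as $\delta\to0$, so the averaged law can be kept within $\eta$ of $\bar P^n$. For every $L$ it follows that

$$E_{\bar P}\min[L,\ell\{(|\hat\psi-\bar\psi|-\eta)_+\}]\le\sup_{\theta\in\mathcal N}E_\theta\ell(|\hat\psi-\psi(\theta)|)+L\eta.$$

Let $\eta\downarrow0$ and then $L\uparrow\infty$. ∎

### Proof of Theorem 1

For two mixtures at Hellinger distance at most $\varepsilon$, the sum of the two risks of any estimator is at least $|\bar\psi-\bar\psi'|(1-n^{1/2}\varepsilon)$. Lemma 1 gives the lower bound.

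For the upper bound, choose at most $2/\varepsilon$ points $t\in[-1,1]$ that cover $[-1,1]$ to within $\varepsilon$. Let $\mathcal B_{j,t}$ consist of the dominated laws within Hellinger distance $\varepsilon$ of a mixture with $s=s_j$ and $|\bar\psi-t|\le\varepsilon$. These sets are convex. Discard those that are empty.

If $|t-t'|>\omega(3\varepsilon)+2\varepsilon$, then $\mathcal B_{j,t}$ and $\mathcal B_{j',t'}$ are at least $\varepsilon$ apart. Test every such pair, and call an index a survivor if it wins all its tests. Report the midpoint of the range of surviving values of $t$, or zero if there are none.

The true law lies in some $\mathcal B_{j,t}$ with $|t-\psi(\theta)|\le2\varepsilon$. That index survives except with probability at most $2N(\varepsilon)\varepsilon^{-1}e^{-n\varepsilon^2/2}$. Any two surviving values differ by at most $\omega(3\varepsilon)+2\varepsilon$. So the error is at most $\omega(3\varepsilon)/2+3\varepsilon$ when that index survives, and at most $2$ in any case. This proves (2).

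For the limit, let $\varepsilon\downarrow0$ at fixed $n$ in the lower bound. In the upper bound, let $n\to\infty$ first. ∎

### Proof of Theorem 2

(i) For integers $M\ge1$ define

$$A_M=\{\theta:P_\theta^n(|\hat\psi_n-\psi(\theta)|>Mr_n)\le1/4\text{ for all }n\ge M\}. \tag{7}$$

Each probability is lower semicontinuous in $\theta$, so $A_M$ is closed. The union of the boundaries of the $A_M$ is therefore meagre. Outside that union, every $\theta$ at which the estimator has rate $r_n$ is interior to some $A_M$.

At such a point, Lemma 1 shows that for some $\tau\in(0,1)$ every mixture $\tau$-close to $\theta$ satisfies the inequality in (7). Take two of these mixtures with $H\le\tfrac14n^{-1/2}$. Their sample laws are within $1/4$ in total variation, so the events $|\hat\psi_n-\bar\psi|\le Mr_n$ and $|\hat\psi_n-\bar\psi'|\le Mr_n$ intersect. Hence

$$\omega_{\theta,\tau}(\tfrac14n^{-1/2})\le2Mr_n\qquad(n\ge M). \tag{8}$$

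(ii) The mixtures now form a convex set. Replacing $\bar P'$ by $\bar P+(\bar P'-\bar P)/m$, where $m\ge1$, divides the difference of the targets by $m$ and divides $H^2$ by at least $m$. Thus

$$\omega(m^{1/2}\varepsilon)\le m\,\omega(\varepsilon). \tag{9}$$

With (2), this gives $R_n\ge\omega(n^{-1/2})/16$.

For the upper bound put $\delta=\omega(n^{-1/2})$. If $\delta=0$, then $\psi$ is constant by (9). Otherwise let $\mathcal A_i$ be the convex set of laws of mixtures with $i\delta\le\bar\psi<(i+1)\delta$, and keep the finitely many that are non-empty. If $|i-j|=m+1\ge2$, then (9) shows that $\mathcal A_i$ and $\mathcal A_j$ are at least $(m/n)^{1/2}$ apart. Test each such pair with error at most $e^{-m/2}$.

Let $G(i)$ be the largest $|i-j|$ for which $j$ beats $i$, with $G(i)=1$ if there is none. Choose $\hat\imath$ to minimize $G$. Let $i$ be the true index. If $|\hat\imath-i|\ge2$, one of these two indices beats the other, so in every case $|\hat\imath-i|\le G(i)$. Moreover

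$$EG(i)\le1+2\sum_{m\ge1}(m+1)e^{-m/2}.$$

Hence $\hat\imath\delta$ has risk at most $C\delta$.

We have proved (d)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is immediate. Baire's theorem gives (b)$\Rightarrow$(a). Under (a), inequality (8) holds at some $\theta$. Mixing any two mixtures with $\theta$, the latter receiving weight $1-\tau$, shows that $\omega_{\theta,\tau}\ge\tau\omega$. Now (8) and (9) give (d).

(iii) If $g$ exists, its sample mean gives (c). For the converse we use a duality argument in the spirit of Barankin [22].

Condition (d), monotonicity of $\omega$ and boundedness of $\psi$ give $\omega(\varepsilon)\le C\varepsilon$ for all $\varepsilon\ge0$. Thus $\psi$ is a well-defined affine function on the convex set $\mathcal C$ of laws of mixtures. For signed measures $\nu$ put

$$\|\nu\|_*=\inf_{P\in\mathcal C}\|d\nu/dP\|_{L_2(P)},$$

where a term is infinite unless $\nu\ll P$. This is subadditive. Indeed, if $P_i$ gives the value $a_i$ for $\nu_i$, then by Cauchy–Schwarz $(a_1P_1+a_2P_2)/(a_1+a_2)$ gives at most $a_1+a_2$ for $\nu_1+\nu_2$.

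By convexity, the measures $c(P-P')$ with $P,P'\in\mathcal C$ form a linear space, on which $\Lambda\{c(P-P')\}=c\{\psi(P)-\psi(P')\}$ is well defined and linear. If $P_*\in\mathcal C$ dominates $P-P'$, then

$$H^2\{(1-t)P_*+tP,\ (1-t)P_*+tP'\}\le\frac{t^2}{4(1-t)}\Big\|\frac{d(P-P')}{dP_*}\Big\|^2_{L_2(P_*)}.$$

Letting $t\downarrow0$ gives $|\Lambda(\nu)|\le C\|\nu\|_*/2$. By Hahn–Banach, extend $\Lambda$ with the same bound to all $\nu$ with $\|\nu\|_*<\infty$.

For each $P\in\mathcal C$, the Riesz theorem gives $g_P$ with $\|g_P\|_{L_2(P)}\le C/2$ such that $\Lambda(\nu)=\int g_P\,d\nu$ whenever $d\nu/dP\in L_2(P)$. Applying this to restrictions of $\min(P,P')$ shows that $g_P=g_{P'}$ almost everywhere on the set where both densities are positive.

A dominated family has a countable subfamily with the same null sets. So the $g_P$ can be joined into one function $g$ that equals $g_P$ almost surely under each $P$. Using the midpoint of $P$ and $P'$, we get $E_Pg-E_{P'}g=\psi(P)-\psi(P')$. Adding a constant to $g$ completes the proof. ∎

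### Proof of Corollary 1

(i) Mix the constant pairs $(\pi,p)=(\sigma,1)$ and $(1,0)$ with weights $1/(1+\sigma)$ and $\sigma/(1+\sigma)$. Form a second mixture by replacing $p$ with $1-p$. Both mixtures give probability $\sigma/(1+\sigma)$ to each of $\{R=1,Y=1\}$ and $\{R=1,Y=0\}$, independently of $X$. Their targets differ by $(1-\sigma)/(1+\sigma)$, so Theorem 1 gives the lower bound.

For the upper bound use

$$\frac12+\frac2{(1+\sigma)n}\sum_iR_i\Big(Y_i-\frac12\Big).$$

Its bias is $\int(p-\tfrac12)\{2\pi/(1+\sigma)-1\}$, and its standard deviation is at most $n^{-1/2}$.

(ii) In the metric $d$, this follows from (i) and Theorem 2(ii). For the supremum norm it suffices to show that the closed sets $A_M$ in (7) have empty interior.

Otherwise $A_M$ contains a ball about a pair $(\pi_0,p_0)$ that is bounded away from the boundary of $U$. Since $A_M$ is $d$-closed, it contains all measurable pairs in a smaller ball, even if the original ball consisted of continuous pairs. For a small constant $\delta>0$, the equal mixture of $(\pi_0+\delta,p_0+\delta)$ and $(\pi_0-\delta,p_0-\delta)$ has the same law as $(\pi_0,p_0+\delta^2/\pi_0)$. The two targets differ by at least $\delta^2$. Lemma 1 and the argument for (8) give $\delta^2\le2Mr_n$ for all $n\ge M$, a contradiction. ∎

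### Proof of Theorem 3

(i) Take a bounded symmetric $g$. Form the $U$-statistic with kernel

$$K^{m-1}g(Z_1,\dots,Z_m)\,1(X_1,\dots,X_m\text{ lie in one stratum}).$$

Its mean is the average over strata of $\int g\,dQ_u^m$. The conditional mean of the kernel given $j$ observations has second moment $O(K^{j-1})$. So the variance is $O(\sum_{j=1}^mK^{j-1}/n^j)$, which tends to zero when $K^{m-1}/n^m\to0$. This proves the upper bound. For $m=1$ the argument also covers unrestricted $h$.

For the lower bound suppose $e_m>0$. Consider the convex subset of $L_1\times\mathbb R$ formed by

$$\Big(\int Q_u^m\,d(\nu-\nu')(u),\ \int\phi\,d(\nu-\nu')\Big),$$

where $\nu,\nu'$ are finitely supported probabilities on $U$. Its closure contains $(0,2e_m)$. If not, there is a separating functional. Its second coordinate is positive because the set contains $(0,0)$. After rescaling, it supplies a bounded $g$ such that $\phi(u)-\int g\,dQ_u^m$ has oscillation less than $2e_m$. This contradicts the definition of $e_m$.

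For any $\varepsilon>0$ we can therefore choose $\nu,\nu'$ whose mixed $m$-fold laws are within $\varepsilon$ in total variation and whose means of $\phi$ differ by at least $2e_m-\varepsilon$. Draw the stratum values independently from $\nu$, or independently from $\nu'$.

Some stratum receives more than $m$ observations with probability at most $n^{m+1}/K^m$. The two averaged sample laws are thus within $n\varepsilon+n^{m+1}/K^m$ in total variation. Under either prior, $\psi$ has standard deviation at most $K^{-1/2}$. Letting $\varepsilon\downarrow0$ gives

$$R_{n,K}\ge e_m(1-n^{m+1}/K^m)-K^{-1/2}.$$

Taking $m=1$ and $K=n^3$ gives the lower bound for unrestricted $h$.

(ii) Here the functions $\int g\,dQ_u^m$ are exactly the polynomials of degree at most $m$ in $(\pi p,\pi(1-p))$. By Chebyshev's extremal theorem, the least supremum on $[\sigma,1]$ of $|W|$, over polynomials $W$ of degree at most $m$ with $W(0)=1$, is $1/T_m\{(1+\sigma)/(1-\sigma)\}$.

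For the extremal $W$, the function $\tfrac12+(p-\tfrac12)\{1-W(\pi)\}$ is an admissible polynomial whose error is the right side of (3). Conversely, if $G$ is admissible with error $e$, then $W(\pi)=1-G(\pi,0)+G(0,\pi)$ satisfies $W(0)=1$ and $|W|\le2e$ on $[\sigma,1]$. This proves (3). The last assertion follows from (i), since every $e_m$ is positive and $e_m\to0$. ∎

### Proof of Theorem 4

(i) The upper bound is Corollary 1(i). For the lower bound, fix $a\in(0,1)$. Let $\xi_b$, for $b\in\{-1,1\}^k$, be independent standard exponential variables, and define

$$W_b(x)=\frac{\xi_b^{-1/a}\exp(\lambda b'x/2)}{\sum_{c}\xi_{c}^{-1/a}\exp(\lambda c'x/2)}.$$

We first bound these weights. At a fixed $x$, $W_b$ is proportional to $\zeta_b^{-1/a}$, where the $\zeta_b$ are independent exponentials with rates $\kappa_b=\exp(a\lambda b'x/2)$. Put $\kappa=\sum_b\kappa_b$ and $q_b(x)=\kappa_b/\kappa$.

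Condition on the value $t$ and the index of the smallest $\zeta_b$. By lack of memory, the other variables exceed $t$ by independent exponentials with their original rates. The conditional mean of the sum of $(t/\zeta_b)^{1/a}$ over the other indices is therefore at most

$$\kappa\int_0^\infty\{t/(t+u)\}^{1/a}du=\frac{\kappa ta}{1-a}.$$

The minimum has mean $1/\kappa$, so

$$E\{1-\max_bW_b(x)\}\le a/(1-a). \tag{10}$$

Next, for $0<t<1$, the event $W_b>t$ implies $\zeta_b<t^{-a}\min_{c\ne b}\zeta_c$. The latter event has probability at most $t^{-a}q_b(x)$. Hence $EW_b(x)\le q_b(x)/(1-a)$. Since $W_b\le1$,

$$EW_b(x)W_b(y)\le\{q_b(x)q_b(y)\}^{1/2}/(1-a).$$

The law $q_b(x)$ is a product over coordinates. Summing over $b$ and integrating gives

$$E\sum_b\Big(\int W_b\Big)^2\le\frac{\rho^k}{1-a}=:\eta. \tag{11}$$

Here $\rho$ is the average, over $x_1,y_1\in[0,1]$, of the Hellinger affinity between the Bernoulli laws with logits $a\lambda x_1$ and $a\lambda y_1$. It is less than one and depends only on $a\lambda$.

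Now choose either of the two mixtures $(\bar P,\bar\psi)$ in the proof of Corollary 1(i). Draw labels $(\pi_b,p_b)$ independently from its mixing distribution, and independently of the $\xi_b$. Set

$$\pi(x)=\sum_bW_b(x)\pi_b,\qquad p(x)=\sum_bW_b(x)\pi_bp_b/\pi(x).$$

Each of these functions is an average of numbers in $[0,1]$ under weights proportional to $c_b\exp(\lambda b'x/2)$, with $c_b>0$. Write $\langle\cdot\rangle$ for such an average. For any function $F$ of $b$,

$$\partial_i\langle F\rangle=\tfrac\lambda2\{\langle Fb_i\rangle-\langle F\rangle\langle b_i\rangle\}.$$

By induction, a derivative of order $r$ is $(\lambda/2)^r$ times a signed sum of at most $2^rr!$ terms. Each term is a product of at most $r+1$ averages bounded by one in absolute value. Thus (4) holds for every realization.

An observation from this law can be generated by drawing $X$, then an index $b$ with probability $W_b(X)$, and then $(R,RY)$ from the label of $b$. If the $n$ indices are distinct, their labels are independent. By (11), the averaged sample law is within $n^2\eta$ of $\bar P^n$ in total variation.

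Finally, $p(x)$ and $\sum_bW_b(x)p_b$ are each within $\{1-\max_bW_b(x)\}/\sigma$ of the value $p_b$ at the index of largest weight. The integral of the second function has mean $\bar\psi$ and variance at most $\eta$. So (10) gives

$$E|\psi-\bar\psi|\le\frac{2a}{\sigma(1-a)}+\eta^{1/2}.$$

The two mixtures have the same law, and estimators may be restricted to $[0,1]$. Therefore

$$R^{\rm an}_{n,k}\ge\frac{1-\sigma}{2(1+\sigma)}-\frac{2a}{\sigma(1-a)}-n^2\eta-\eta^{1/2}.$$

For fixed $a$, the last two terms tend to zero once $k\ge3\log n/\log(1/\rho)$. Taking $a$ small proves both statements in (i).

(ii) Expand $\pi$ in the orthonormal cosine basis of the cube, with coefficients $c_j$, $j\in\{0,1,\dots\}^k$. The bounds on first derivatives give $\sum_j|j|^2c_j^2\le k\lambda^2$. The number of indices with $|j|^2\le kL^2$ is at most

$$e^{kL^2}\Big(\sum_{i\ge0}e^{-i^2}\Big)^k\le(2e^{L^2})^k.$$

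Estimate these coefficients by sample means from half of the data, and clip the resulting function to $[\sigma,1]$. Then

$$E\|\hat\pi-\pi\|_2^2\le\lambda^2/L^2+O\{(2e^{L^2})^k/n\}.$$

This tends to zero if $L\to\infty$ slowly enough. The mean of $RY/\hat\pi(X)$ over the other half has risk at most $E\|\hat\pi-\pi\|_2/\sigma+O(n^{-1/2})$. ∎

### Proof of Theorem 5

*Local mixtures.* Fix a direction $v$. Fix also finitely many pairs $(f_j,h_j)$ whose laws $P_j$ at $s_0$ have finite chi-squared divergence from $P_0$, and numbers $c_j\ge0$ with sum $c$. At $s_t$, give weight $tc_j$ to $(f_j,h_j)$ and weight $1-tc$ to $(f_0,h_0)$.

This path is differentiable in quadratic mean. Its score and the derivative of its target are

$$g=g_v+\sum_jc_j\Big(\frac{dP_j}{dP_0}-1\Big),\qquad\gamma=\gamma_v+\sum_jc_j\{\psi(s_0,f_j,h_j)-\psi(\theta_0)\}. \tag{12}$$

The formula for $\gamma$ follows from continuity of $\psi$. To check the score, first replace $s_t$ by $s_0$ in the components of weight $tc_j$. By convexity, this moves the law by $O(t^3)$ in $H^2$.

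Let $q$ be the density of $\sum_jc_jP_j$, and let $m_t$ be that of $P_{(s_t,f_0,h_0)}$. With $0/0=0$,

$$t^{-1}\big|\{(1-tc)m_t+tq\}^{1/2}-m_0^{1/2}\big|\le t^{-1}|m_t^{1/2}-m_0^{1/2}|+|q-cm_0|/m_0^{1/2}.$$

The right side converges in $L_2$. The difference quotient on the left converges locally in measure to $gm_0^{1/2}/2$, and hence also in $L_2$.

Taking $t=n^{-1/2}$, we obtain local asymptotic normality with score $g$ ([23], Lemma 25.14). These mixtures are eventually $\tau$-close to $\theta_0$, for every $\tau>0$.

Now allow the $c_j$ in (12) to have either sign. The pairs $(g,\gamma)$ then form a linear space, and (5)–(6) say exactly that $E_0Dg=\gamma$ throughout this space. By the Riesz theorem,

$$B(\theta_0)=\sup\gamma^2/\|g\|^2, \tag{13}$$

where the norm is that of $L_2(P_0)$, $0/0=0$, and $\gamma^2/0=\infty$ for $\gamma\ne0$.

Negative $c_j$ can be realized by shifting the base point. For $|y|\le L$, use the direction $yv$ and the non-negative coefficients $L|c_j|+yc_j$. The resulting mixtures $P_{n,y}$ have score $g_0+yg$ and target derivative $\gamma_0+y\gamma$, where $g_0$ and $\gamma_0$ do not depend on $y$.

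*Part (i).* The hypothesis makes $\theta_0$ an interior point of some $A_M$ in (7), with $r_n=n^{-1/2}$. By Lemma 1, the inequality in (7) eventually holds along any local mixture.

Multiply $v$ and the non-negative $c_j$ by $y>0$. By Le Cam's third lemma, $n^{1/2}(\hat\psi-\bar\psi)$ converges along the resulting mixtures to a normal law with mean $y(E_0Dg-\gamma)$ and variance $E_0D^2$. This law must give probability at least $3/4$ to $[-M,M]$, for every $y>0$. Hence $E_0Dg=\gamma$, which gives (5) and (6).

*Part (ii).* The closed sets $A_M$ cover the parameter space. By Baire's theorem the union of their interiors is dense and open. The argument for (i) applies at each of its points.

At such a point, take any pair $(g,\gamma)$ and any $y>0$ with $y\|g\|\le1/4$. Then

$$n^{1/2}H(P_{n,0},P_{n,y})\to y\|g\|/2<1/4,$$

so (8) gives $y|\gamma|\le2M$. By (13), $B\le64M^2$ there.

*Part (iii).* The experiments $(P_{n,y}^n:|y|\le L)$ converge to the experiment of observing one $N(y\|g\|^2,\|g\|^2)$ variable. By the asymptotic minimax theorem [12], the lower limit of the maximal normalized risks is at least the minimax risk for estimating $y\gamma$ in that experiment. As $L\to\infty$, this risk tends to $\gamma^2/\|g\|^2$. Lemma 1 and (13) give the first assertion.

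For rational $b$ and integer $M$, the set

$$\{\theta:nE_\theta\{\hat\psi_n-\psi(\theta)\}^2\le b\text{ for all }n\ge M\}$$

is closed, and we have just shown that $B\le b$ on its interior. Every $\theta$ at which the upper limit of the normalized risk is below $B(\theta)$ therefore lies on the boundary of one of these countably many sets.

*Part (iv).* We use sample splitting, as in [24]. All the spaces $L_2(P_\theta)$ have uniformly equivalent norms. Fix one law $P_*$, and let $\mathcal G$ be the non-empty closed affine set of $g\in L_2(P_*)$ that are unbiased for $\psi$ at every law. Then $B(\theta)=\min_{g\in\mathcal G}\operatorname{var}_\theta g$, and all the minimizers lie in one bounded subset of $\mathcal G$. Choose a sequence $g_1,g_2,\dots$ dense in that subset.

Use the first $\lfloor n^{1/2}\rfloor$ observations to select, among $g_1,\dots,g_{J_n}$, the function with the least empirical second moment. Each $g_j^2$ is uniformly integrable over the model. So $J_n$ can be taken to increase so slowly that all these empirical moments are consistent simultaneously, uniformly in $\theta$.

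The variance of the selected function then converges in probability to $B(\theta)$ at every $\theta$, and it is bounded by a constant. Average that function over the remaining observations. The resulting estimator is unbiased, and its normalized mean squared error is uniformly bounded and converges to $B(\theta)$. ∎

## REFERENCES

1. Robins, J. M. and Ritov, Y. 'Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models', *Statistics in Medicine*, **16**, 285–319 (1997).
2. Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. 'Semiparametric minimax rates', *Electronic Journal of Statistics*, **3**, 1305–1321 (2009).
3. Aronow, P. M. and Lopatto, P. 'Nearly-minimax variance estimation under rough random design', arXiv:2607.13170 (2026).
4. Balakrishnan, S., Kennedy, E. H. and Wasserman, L. 'The fundamental limits of structure-agnostic functional estimation', arXiv:2305.04116 (2023).
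5. Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. 'Causal inference with high-dimensional discrete covariates', arXiv:2405.00118 (2024).
6. Tan, J. and Syrgkanis, V. 'CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference', arXiv:2607.22511 (2026).
7. Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. 'The Bayesian analysis of complex, high-dimensional models: can it be CODA?', *Statistical Science*, **29**, 619–639 (2014).
8. Ritov, Y. and Bickel, P. J. 'Achieving information bounds in non and semiparametric models', *Annals of Statistics*, **18**, 925–938 (1990).
9. Shah, R. D. and Peters, J. 'The hardness of conditional independence testing and the generalised covariance measure', *Annals of Statistics*, **48**, 1514–1538 (2020).
10. Kiefer, J. and Wolfowitz, J. 'Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters', *Annals of Mathematical Statistics*, **27**, 887–906 (1956).
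11. Pfanzagl, J. 'Incidental versus random nuisance parameters', *Annals of Statistics*, **21**, 1663–1691 (1993).
12. Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*, Springer, New York, 1986.
13. Birgé, L. 'Approximation dans les espaces métriques et théorie de l'estimation', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **65**, 181–237 (1983).
14. Donoho, D. L. and Liu, R. C. 'Geometrizing rates of convergence, II', *Annals of Statistics*, **19**, 633–667 (1991).
15. Polyanskiy, Y. and Wu, Y. 'Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens', arXiv:1902.05616 (2019).
16. Devroye, L. 'On arbitrarily slow rates of global convergence in density estimation', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **62**, 475–483 (1983).
17. Stone, C. J. 'Consistent nonparametric regression', *Annals of Statistics*, **5**, 595–620 (1977).
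18. Lepski, O., Nemirovski, A. and Spokoiny, V. 'On estimation of the $L_r$ norm of a regression function', *Probability Theory and Related Fields*, **113**, 221–253 (1999).
19. Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. 'Minimax off-policy evaluation for multi-armed bandits', arXiv:2101.07781 (2021).
20. Novak, E. and Woźniakowski, H. 'Approximation of infinitely differentiable multivariate functions is intractable', *Journal of Complexity*, **25**, 398–404 (2009).
21. Derrida, B. 'Random-energy model: an exactly solvable model of disordered systems', *Physical Review B*, **24**, 2613–2626 (1981).
22. Barankin, E. W. 'Locally best unbiased estimates', *Annals of Mathematical Statistics*, **20**, 477–501 (1949).
23. van der Vaart, A. W. *Asymptotic Statistics*, Cambridge University Press, Cambridge, 1998.
24. Bickel, P. J. 'On adaptive estimation', *Annals of Statistics*, **10**, 647–671 (1982).
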